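# Stochastic Zeroth-order Optimization via Variance Reduction: a Counterexample and a Short Proof of the Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods minimize a function from its values alone, and their cost grows with the dimension $d$. Liu, Cheng, Hsieh and Tao (2018) state that their variance-reduced method SZVR-G has complexity sublinear in $d$. This theorem cannot be proved at full strength, because it is false: it fails on $f(x)=\frac12\|x\|^2$, whatever the parameters. We prove a corrected theorem for the same algorithm under the same assumptions. Up to a logarithmic term added to $d$, the complexity is $O(dB^{2/3}/\varepsilon^2)$, where $B=\min\{n,1/\varepsilon^2\}$ and $n$ is the number of samples. The proof is short, uses no Lyapunov sequence, and covers mini-batches at the same time. With full-batch snapshots, we show that no choice of parameters improves this rate on general smooth finite sums.

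## 1 Introduction

Many black-box problems in machine learning take the form

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nF_i(x),\tag{1.1}$$

where each $F_i$ is smooth, possibly non-convex, and accessible only through its values. A call to the stochastic zeroth-order oracle ($\mathcal{SZO}$) returns

$$G_\mu(x,u,i)=\frac{F_i(x+\mu u)-F_i(x)}{\mu}\,u.\tag{1.2}$$

We count the calls needed to bring the average of $\|\nabla f\|^2$ over the iterates below $\varepsilon^2$.

Nesterov and Spokoiny [1] and Ghadimi and Lan [2] draw a new Gaussian direction $u$ at every step. Their methods, RGF and RSG, need $O(dn/\varepsilon^2)$ and $O(d/\varepsilon^4)$ calls. Liu et al. [3] proposed SZVR-G, which draws $D$ directions per epoch and reuses them in the manner of SVRG [4]. Their main result [3, Theorem 3.2], deduced from their convergence bound [3, Theorem 3.1], asserts the complexity

$$O\Big(\frac1{\varepsilon^2}\max\{d^{2/3}B^{1/3},\,d^{1/3}B^{2/3}\}\Big),\qquad B=\min\{n,1/\varepsilon^2\}.\tag{1.3}$$

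Does (1.3) have a simple proof? It has no proof at all, so we determine what is true in its place.

- We disprove Theorems 3.1 and 3.2 of [3] and locate the faulty step.
- We give a short proof of a convergence bound of the same form. The essential change is that $D$ is of order $d$, rather than the step size times $d$.
- We prove a matching lower bound for the algorithm when $B=n$.

### 1.1 Our results

Table 1 compares the bounds. Here $\bar d=d+\log\frac1{\varepsilon\delta}$, where $\delta$ is a failure probability.

| Method | $\mathcal{SZO}$ complexity | Status |
|---|---|---|
| RGF [1] | $O(dn/\varepsilon^2)$ | known |
| RSG [2] | $O(d/\varepsilon^4)$ | known |
| SZVR-G [3] | (1.3) | false (Theorem 3.3) |
| SZVR-G | $O(\bar dB^{2/3}/\varepsilon^2)$ | Theorem 3.2 |
| SZVR-G, $D\le d/2$ | $\Omega(dB/\varepsilon^2)$ | Theorem 3.3 |
| SZVR-G, $B=n$, any $D$ | $\Omega(dn^{2/3}/\varepsilon^2)$ | Theorems 3.3 and 3.4 |

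*Table 1: Complexity for smooth non-convex problems.*

**Mini-batch.** The upper bound is unchanged for inner mini-batches of size up to $DB^{2/3}$.

**Non-smooth.** We make no claim about the separate non-smooth result [3, Theorem 3.4].

### 1.2 Other related work

The closest result is due to Ji et al. [5], who improved on [6] and obtained $O(dB^{2/3}/\varepsilon^2)$ for methods with coordinate-wise snapshots. So the rate itself is not new. We know of no earlier valid proof of it for SZVR-G. Recursive estimators achieve the better rate $O(dB^{1/2}/\varepsilon^2)$ [7, 5].

The analysis in [3], like that of the random-direction method in [5], follows Reddi et al. [8]. It tracks a smoothed objective plus $c_k\|x_k-x_0\|^2$, solves a recursion for $c_k$, and tunes an auxiliary parameter. Our proof replaces these steps by one inequality for the total variance of an epoch.

Its ingredients have precedents. Allen-Zhu and Hazan [9] bound the total variance using sub-epochs, and Li and Li [10] analyze first-order SVRG without a Lyapunov function. Our descent step is that of Nguyen et al. [11, Lemma 1], applied to the conditional mean of the estimator. Splitting a displacement into a drift and a martingale is standard, for example in the analysis of local SGD [12].

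On the negative side, span arguments are classical [13]. Xia and Yuan [14] recently proved that every algorithm needs $\Omega(d/\varepsilon^2)$ exact function values when $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. That result is already incompatible with (1.3) at $n=1$. Our lower bounds concern only SZVR-G, but they are elementary and capture the dependence on $B$.

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $\mathbb I(\cdot)$ for an indicator. The first coordinate vector is $e_1$.

Each $\nabla F_i$ is $L$-Lipschitz, so that

$$|F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\tag{2.1}$$

and likewise for $f$. The starting point satisfies $f(\tilde x_0)-\inf f\le\Delta$ for some $\Delta>0$. Let $F_{i,\mu}(x)$ be the mean of $F_i(x+\mu u)$ over $u\sim N(0,I_d)$, and let $f_\mu=\frac1n\sum_iF_{i,\mu}$. The following assumption is that of [3]. We need it only when the snapshot batch is smaller than $n$.

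**Assumption 2.1.** There is $H>0$ such that $\frac1n\sum_i\|\nabla F_{i,\mu}(x)-\nabla f_\mu(x)\|^2\le H$ for all $x$.

In $O(\cdot)$ statements, $L,\Delta,H$ are constants and $\varepsilon\le1$.

**Definition 2.1.** Directions $u_1,\dots,u_D\in\mathbb R^d$ are *balanced* if the matrix $A=\frac1D\sum_ju_ju_j^\top$ satisfies $\|A-I\|\le\frac12$.

We use one outside result.

**Lemma 2.1** ([15, Corollary 5.35]). Let $U$ be a $D\times d$ matrix with independent standard normal entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$,

$$\sqrt D-\sqrt d-t\le s_{\min}(U)\le s_{\max}(U)\le\sqrt D+\sqrt d+t.$$

## 3 Variance reduction with reused Gaussian directions

The algorithm below is Algorithm 1 of [3] when $b=1$, and its mini-batch version otherwise.

> **Algorithm 1 (SZVR-G).** Input: $\tilde x_0$, reals $\eta,\mu>0$, and positive integers $S,K,D,b$ and $B\le n$.
>
> For $s=0,\dots,S-1$:
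>
> 1. Draw independent $u_1,\dots,u_D\sim N(0,I_d)$ and a uniform subset $\mathcal B\subseteq[n]$ of size $B$.
> 2. Set $x_0=\tilde x_s$ and $G=\frac1{DB}\sum_{j\in[D]}\sum_{i\in\mathcal B}G_\mu(x_0,u_j,i)$.
> 3. For $k=0,\dots,K-1$, draw $b$ independent uniform pairs $(i,j)\in[n]\times[D]$ and set
> $$v_k=G+\frac1b\sum_{(i,j)}\big[G_\mu(x_k,u_j,i)-G_\mu(x_0,u_j,i)\big],\qquad x_{k+1}=x_k-\eta v_k.$$
> 4. Set $\tilde x_{s+1}=x_K$.

Write $x_k^s$ for the iterates of epoch $s$. As in [3], the error and the cost are

$$\Gamma=\frac1{SK}\sum_{s=0}^{S-1}\sum_{k=0}^{K-1}\|\nabla f(x_k^s)\|^2,\qquad T_{\mathcal{SZO}}=S(DB+Kb).$$

This counts an inner difference as one call, which affects the cost by at most a factor of two.

From now on, **$\mathbb E$ is the expectation over the sampled indices, with the directions of all epochs held fixed.** There are finitely many index sequences, so every such expectation is finite.

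### 3.1 Convergence analysis

The next two theorems are the corrected forms of Theorems 3.1 and 3.2 of [3]. They are proved in Appendix B.

**Theorem 3.1.** Suppose that the directions of every epoch are balanced, and that Assumption 2.1 holds if $B<n$. If

$$L\eta\le\tfrac12,\qquad 18DL^2\eta^2K\le b,\qquad 36DL^3\eta^3K^2\le b,\tag{3.1}$$

then

$$\mathbb E\,\Gamma\le\frac{4\Delta}{SK\eta}+18\,\frac{\mathbb I(B<n)}BH+304\,L^2\mu^2D^3.$$

For $b=1$ and $D$ of order $d$, the conditions on $K$ in (3.1) read $K=O(1/\max\{d\eta^2,d^{1/2}\eta^{3/2}\})$. This is the condition used in [3].

**Theorem 3.2.** Let $\varepsilon>0$ and $\delta\in(0,1)$. Take $B=\min\{n,\lceil54H/\varepsilon^2\rceil\}$ under Assumption 2.1, or $B=n$ without it. Set

$$S=\Big\lceil\frac{72L\Delta}{B^{1/3}\varepsilon^2}\Big\rceil,\qquad D=\Big\lceil50d+100\log\frac{2S}\delta\Big\rceil,\qquad\mu\le\frac{\varepsilon}{31LD^{3/2}}.$$

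For any integer $1\le b\le DB^{2/3}$, set

$$K=\lceil DB/b\rceil,\qquad\eta=\frac b{6LDB^{2/3}}.$$

Then $\mathbb E\,\Gamma\le\varepsilon^2$ with probability at least $1-\delta$ over the directions, and

$$T_{\mathcal{SZO}}\le3DB+\frac{216\,L\Delta\,DB^{2/3}}{\varepsilon^2}.$$

For $B=O(1/\varepsilon^2)$, this is $O(\bar dB^{2/3}/\varepsilon^2)$.

**Remark 3.1.** Testing for balance needs no oracle calls. Suppose that each epoch redraws its directions until they are balanced. Then $D=50d+139$ suffices, with at most two draws on average by Lemma A.1. The guarantee then holds in total expectation, and $d$ replaces $\bar d$.

#### 3.1.1 Limits of variance reduction for Gaussian directions

The next two theorems are proved in Appendix C.

**Theorem 3.3.** Let $F_i(x)=\frac12\|x\|^2$ for every $i$, and let $\tilde x_0=e_1$. Thus $L=1$, $\Delta=\frac12$, and Assumption 2.1 holds for every $H$. For all parameters of Algorithm 1, the following hold regardless of the sampled indices.

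(a) With probability at least $1-\frac{4T_{\mathcal{SZO}}}{3dB}$, every iterate has $\|\nabla f(x_k^s)\|>\frac12$.

(b) If $D\le d/2$, then with probability at least $\frac13$,

$$\Gamma\ge\min\Big\{\frac14,\frac{dB}{16\,T_{\mathcal{SZO}}}\Big\}.$$

This has three consequences.

- **Theorem 3.2 of [3] is false.** Fix $n$ and $\varepsilon\le\frac12$, and let $d\to\infty$. The budget (1.3) is $o(d)$. By (a), with probability tending to one, no iterate is $\varepsilon$-stationary. So the claim fails whether it is read surely, in expectation, or with constant probability.
- **Theorem 3.1 of [3] is false.** Take $n=B=1$ and the parameters prescribed in [3], namely $\eta\asymp d^{-2/3}$ and $D,K\asymp d^{1/3}$. Let $S=\lceil\sqrt d\rceil$ and let $\mu$ be sufficiently small. That theorem gives $\Gamma=O(1/(SK\eta))=O(d^{-1/6})$. But $T_{\mathcal{SZO}}=O(d^{5/6})$, so (a) gives $\Gamma>\frac14$ with probability tending to one.
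- **Order $d$ directions per epoch are necessary.** By (b), for $\varepsilon<\frac12$, any choice $D\le d/2$ costs $\Omega(dB/\varepsilon^2)$. For $B=\min\{n,1/\varepsilon^2\}$, the better of RGF and RSG already achieves this.

**Remark 3.2.** The error in [3] enters at its equation (3.3), which replaces the Gaussian mean of $G_\mu(x_k,u_j,i)$ by the smoothed gradient at $x_k$. This needs $x_k$ to be independent of $u_j$. However, $x_1=x_0-\eta G$ already depends on every direction of the epoch.

#### 3.1.2 Limits of variance reduction for finite sums

**Theorem 3.4.** Let $n\ge2$ and $d\ge200$. There is a quadratic instance of (1.1), with $L=2$ and $\Delta=\frac12$, that has the following property. For $B=n$, every $D>d/2$ and all $\eta,\mu,S,K,b$, with probability at least $\frac13$ over the directions,

$$\mathbb E\,\Gamma\ge10^{-4}\,\frac{dn^{2/3}}{T_{\mathcal{SZO}}}.$$

For these $n$ and $d$, let $\varepsilon<\frac12$ and $B=n$. By Theorems 3.3(b) and 3.4, any parameters that give $\mathbb E\,\Gamma\le\varepsilon^2$ with probability above $\frac23$ on both examples have $T_{\mathcal{SZO}}\ge10^{-4}dn^{2/3}/\varepsilon^2$. So for $n\le1/\varepsilon^2$, the full-batch case of Theorem 3.2 is optimal for this algorithm, up to replacing $\bar d$ by $d$.

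The second example does not satisfy Assumption 2.1, which the full-batch case does not use. We do not claim that the exponent of $B$ is optimal when $H$ is bounded.

### 3.2 Mini-batch SZVR-G

All four theorems include the mini-batch size $b$. In Theorem 3.2 the cost bound does not depend on $b$, while the number of iterations is $SK\le2SDB/b$. The mini-batch bound in [3, Theorem 3.3] is $o(d)$ for fixed $b$, $n$ and $\varepsilon$, so Theorem 3.3(a) refutes it too.

## 4 Conclusion

Reusing Gaussian directions does not make the complexity sublinear in $d$, because the iterates move only within the span of those directions. With order $d$ directions per epoch, SZVR-G behaves like SVRG with a well-conditioned preconditioner $A$. Conditioning on the directions then gives a short proof of the rate $O(\bar dB^{2/3}/\varepsilon^2)$.

## Appendix A. Technical lemmas

**Lemma A.1.** Let $p\in(0,1)$ and $D\ge50d+100\log(2/p)$. Then $D$ independent standard Gaussian directions are balanced with probability at least $1-p$.

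*Proof.* Let $U$ have rows $u_j^\top$, and apply Lemma 2.1 with $t^2=2\log(2/p)$. Since $(\sqrt d+t)^2\le2d+2t^2\le D/25$, the eigenvalues of $A=U^\top U/D$ lie in $[(4/5)^2,(6/5)^2]\subset[\frac12,\frac32]$. ∎

**Lemma A.2.** Let the directions be balanced, and put $\beta=L\mu D^{3/2}$. For all $w,x,i,j$,

$$\frac1D\sum_{l=1}^D\|u_lu_l^\top w\|^2\le\frac{9D}4\|w\|^2,\tag{A.1}$$

$$\|G_\mu(x,u_j,i)-u_ju_j^\top\nabla F_i(x)\|\le\beta,\tag{A.2}$$

$$\|\nabla F_{i,\mu}(x)-\nabla F_i(x)\|\le\beta.\tag{A.3}$$

*Proof.* Since $u_ju_j^\top\preceq DA$, we have $\|u_j\|^2\le3D/2$. Hence the left side of (A.1) is at most $\frac{3D}2w^\top Aw\le\frac{9D}4\|w\|^2$. By (2.1), the left side of (A.2) is at most $\frac12L\mu\|u_j\|^3\le\beta$.

The vector $\nabla F_{i,\mu}(x)$ is the Gaussian mean of $\nabla F_i(x+\mu u)$, so the left side of (A.3) is at most $L\mu\sqrt d$. Finally, $d\le D$ because $A$ is invertible. ∎

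## Appendix B. Convergence proof

### B.1 Convergence tool

Fix an epoch with balanced directions. Let $m_k$ be the conditional mean of $v_k$ given everything drawn before inner step $k$, including $\mathcal B$. Put

$$g_k=\nabla f(x_k),\qquad\zeta_k=v_k-m_k,\qquad h=\mathbb I(B<n)H/B.$$

**Lemma B.1.** For $0\le k<K$,

$$\mathbb E\|m_k-g_k\|^2\le\tfrac12\mathbb E\|g_k\|^2+9h+144\beta^2,\tag{B.1}$$

$$\mathbb E\|\zeta_k\|^2\le\frac{9DL^2}{2b}\,\mathbb E\|x_k-x_0\|^2+8\beta^2.\tag{B.2}$$

*Proof.* Let $a_i=\nabla F_{i,\mu}(x_0)-\nabla f_\mu(x_0)$ and $\bar a=\frac1B\sum_{i\in\mathcal B}a_i$. Since $\sum_ia_i=0$, we have $\sum_{i\ne i'}\langle a_i,a_{i'}\rangle\le0$. So the cross terms of $\|\bar a\|^2$ have nonpositive mean over $\mathcal B$. Also $\bar a=0$ if $B=n$. Thus $\mathbb E\|\bar a\|^2\le h$.

Apply (A.2) to the three terms of $v_k$. It shows that $m_k$ is within $3\beta$ of

$$Ag_k+A\Big(\frac1B\sum_{i\in\mathcal B}\nabla F_i(x_0)-g_0\Big).$$

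By (A.3), the vector in parentheses is within $2\beta$ of $\bar a$. Since $\|A-I\|\le\frac12$,

$$\|m_k-g_k\|\le\tfrac12\|g_k\|+\tfrac32\|\bar a\|+6\beta.$$

Squaring, with $(r+s+t)^2\le2r^2+4s^2+4t^2$, gives (B.1).

By (A.2), each of the $b$ sampled differences in $v_k$ is within $2\beta$ of $u_ju_j^\top(\nabla F_i(x_k)-\nabla F_i(x_0))$. By (A.1), its conditional second moment is therefore at most $\frac92DL^2\|x_k-x_0\|^2+8\beta^2$. Averaging $b$ independent copies divides the variance by $b$, which gives (B.2). ∎

### B.2 Convergence analysis

*Proof of Theorem 3.1.* Sums over $k$ run over $0\le k<K$. Put

$$M=\sum_k\mathbb E\|m_k\|^2,\qquad V=\sum_k\mathbb E\|\zeta_k\|^2,\qquad\theta=\frac{9DL^2\eta^2K}b.$$

By (3.1), $\theta\le\frac12$ and $L\eta\theta K\le\frac14$.

*Variance.* We have $x_k-x_0=-\eta\sum_{t<k}m_t-\eta\sum_{t<k}\zeta_t$. Use Cauchy–Schwarz on the first sum and the orthogonality of martingale differences on the second. This gives $\mathbb E\|x_k-x_0\|^2\le2\eta^2(KM+V)$. Summing (B.2) now yields

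$$V\le\theta(KM+V)+8K\beta^2.$$

Hence $V\le2\theta KM+16K\beta^2$. Since $L\eta\le\frac12$,

$$L\eta(M+V)\le M+8K\beta^2.\tag{B.3}$$

*Descent.* By (2.1),

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\eta\,\mathbb E\langle g_k,m_k\rangle+\frac{L\eta^2}2\big(\mathbb E\|m_k\|^2+\mathbb E\|\zeta_k\|^2\big).$$

Substitute $2\langle g_k,m_k\rangle=\|g_k\|^2+\|m_k\|^2-\|m_k-g_k\|^2$ and sum over $k$:

$$\sum_k\mathbb E\|g_k\|^2\le\frac2\eta\mathbb E[f(x_0)-f(x_K)]+\sum_k\mathbb E\|m_k-g_k\|^2-M+L\eta(M+V).$$

By (B.1) and (B.3),

$$\frac12\sum_k\mathbb E\|g_k\|^2\le\frac2\eta\mathbb E[f(x_0)-f(x_K)]+K(9h+152\beta^2).$$

Sum over the epochs. The function values telescope to at most $\Delta$. Multiplying by $2/(SK)$ finishes the proof. ∎

### B.3 Complexity analysis

*Proof of Theorem 3.2.* By Lemma A.1 with $p=\delta/S$, all epochs are balanced with probability at least $1-\delta$. Since $b\le DB$, we have $DB\le Kb\le2DB$. Therefore

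$$L\eta\le\frac16,\qquad\frac{18DL^2\eta^2K}b\le B^{-1/3},\qquad\frac{36DL^3\eta^3K^2}b\le\frac23,$$

so (3.1) holds. Also $K\eta\ge B^{1/3}/(6L)$. The choices of $S$, $B$ and $\mu$ thus make each of the three terms in Theorem 3.1 at most $\varepsilon^2/3$. Finally, $T_{\mathcal{SZO}}\le3SDB$ and $S\le1+72L\Delta/(B^{1/3}\varepsilon^2)$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Gaussian directions

*Proof of Theorem 3.3.* Let $W_s$ be the span of the directions of the first $s$ epochs, and let $\Pi_s$ be the orthogonal projection onto it. Each oracle output is a multiple of its direction. So every iterate $x$ of these epochs lies in $e_1+W_s$, and

$$\|\nabla f(x)\|^2=\|x\|^2\ge1-\|\Pi_se_1\|^2.$$

By rotation invariance, $\|\Pi_se_1\|^2$ has mean at most $sD/d$. By Markov's inequality, all these iterates have $\|\nabla f(x)\|^2>\frac14$ with probability at least $1-\frac{4sD}{3d}$.

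For (a), take $s=S$ and use $SD\le T_{\mathcal{SZO}}/B$.

For (b), take $s=\min\{S,\lfloor d/(2D)\rfloor\}$. Then $\Gamma\ge s/(4S)$ with probability at least $\frac13$. The claim follows from $\lfloor d/(2D)\rfloor\ge d/(4D)$ and the same bound on $SD$. ∎

### C.2 Finite sums

*Proof of Theorem 3.4.* Put $\lambda=n^{-1/3}$, $P=I-e_1e_1^\top$ and $Q=\lambda e_1e_1^\top+P$. Choose $\sigma_i\in\{-1,0,1\}$ with sum zero and at most one zero entry, so that $\frac1n\sum_i\sigma_i^2\ge\frac23$. Define

$$F_i(x)=\tfrac12x^\top Qx+\tfrac12\sigma_i\langle e_1,x\rangle^2,\qquad\tilde x_0=\lambda^{-1/2}e_1.$$

Then $\nabla f(x)=Qx$, and we may take $L=2$ and $\Delta=\frac12$. We use only the first epoch. Write

$$z_k=\langle e_1,x_k\rangle,\qquad\Sigma=\sum_{k<K}\mathbb E\|Qx_k\|^2.$$

For a quadratic, $G_\mu(x,u,i)=uu^\top\nabla F_i(x)+\frac\mu2(u^\top\nabla^2F_i\,u)u$. Define $\zeta_k$ as in Appendix B. Since $B=n$,

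$$x_{k+1}=x_k-\eta(AQx_k+r+\zeta_k),\qquad r=\frac\mu{2D}\sum_j(u_j^\top Qu_j)u_j.\tag{C.1}$$

*The directions.* Consider the three events

$$\|A\|\le9,\qquad\frac1D\sum_j\langle e_1,u_j\rangle^2\|Pu_j\|^2\ge\frac{d-1}2,\qquad\langle e_1,r\rangle\le0.$$

- The first fails with probability at most $2e^{-D/8}$, by Lemma 2.1 with $t=\sqrt D/2$ and $d<2D$.
- In the second, each summand has mean $d-1$ and variance $(d-1)(2d+4)\le3(d-1)^2$. By Chebyshev's inequality, the event fails with probability at most $12/D$.
- The third has probability at least $\frac12$, by symmetry.

Since $D>100$, all three hold with probability at least $\frac13$. Fix such directions.

The image under $P$ of a sampled difference is

$$Pu_ju_j^\top Q(x_k-x_0)+\sigma_i(z_k-z_0)\langle e_1,u_j\rangle Pu_j.$$

Given $j$ and the past, the first term is fixed and the second has mean zero. So the conditional variance is at least the second moment of the second term. As $\frac23\cdot\frac{d-1}2\ge\frac d4$,

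$$\mathbb E\|P\zeta_k\|^2\ge\frac d{4b}\,\mathbb E(z_k-z_0)^2.\tag{C.2}$$

*Reduction.* We have $T_{\mathcal{SZO}}\,\mathbb E\,\Gamma\ge(Dn/K+b)\Sigma$. If $\Sigma\ge K\lambda/8$, this is at least $dn^{2/3}/16$ and we are done.

So assume $\Sigma<K\lambda/8$. It suffices to prove $b\Sigma\ge10^{-4}d/\lambda^2$. The term $k=0$ of $\Sigma$ equals $\lambda$, so $K>8$. Also $z_0^2=1/\lambda$, and

$$\sum_{k<K}\mathbb Ez_k^2\le\Sigma/\lambda^2<Kz_0^2/8.\tag{C.3}$$

*The step size is large.* By (C.3), some $t<K$ has $\mathbb Ez_t\le z_0/2$. By (C.1) and Cauchy–Schwarz,

$$\frac1{2\sqrt\lambda}\le z_0-\mathbb Ez_t=\eta\sum_{k<t}\mathbb E\langle e_1,AQx_k+r\rangle\le9\eta\sqrt{K\Sigma}\le9\eta K\sqrt{\lambda/8}.$$

Hence

$$\eta K\ge\frac1{7\lambda}\ge\frac17.\tag{C.4}$$

*A large step size accumulates noise.* At least $K/3$ integers $\tau$ satisfy $K/2\le\tau<K$. One of them therefore has $\mathbb E\|Qx_\tau\|^2\le3\Sigma/K\le21\eta\Sigma$.

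Put $y_k=x_k-\mathbb Ex_k$. Then $y_0=0$ and $y_{k+1}=y_k-\eta AQy_k-\eta\zeta_k$. Moreover, $\|Py_k\|\le\|Qy_k\|$ and $\mathbb E\|Qy_k\|^2\le\mathbb E\|Qx_k\|^2$. Expanding the square gives

$$\mathbb E\|Py_{k+1}\|^2\ge\mathbb E\|Py_k\|^2-18\eta\,\mathbb E\|Qx_k\|^2+\eta^2\,\mathbb E\|P\zeta_k\|^2.$$

Summing over $k<\tau$,

$$\eta^2\sum_{k<\tau}\mathbb E\|P\zeta_k\|^2\le\mathbb E\|Py_\tau\|^2+18\eta\Sigma\le39\eta\Sigma.$$

On the other hand, $(z_k-z_0)^2\ge\frac12z_0^2-z_k^2$. With (C.3), this gives

$$\sum_{k<\tau}\mathbb E(z_k-z_0)^2\ge\frac{Kz_0^2}4-\frac{Kz_0^2}8=\frac K{8\lambda}.$$

Combining the last two displays with (C.2) and (C.4),

$$39\,b\Sigma\ge\frac{d\,\eta K}{32\lambda}\ge\frac d{224\lambda^2}.$$

Since $39\cdot224<10^4$, the proof is complete. ∎
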